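\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Mirror Descent Strategies for Realized Risk Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Mirror Descent computes a risk budgeting portfolio from one vector of returns at a time, so its iterates can be traded. We ask whether a trading strategy can split the risk it \emph{actually realizes} according to a prescribed budget, with no model of the market. We show that a modified Mirror Descent scheme does so for Expected Shortfall, with bounded leverage, on every bounded non-degenerate path of returns. Its error after $n$ days is $O(1/n)$ with a constant step. With slowly decreasing steps the error is $O(\log^2 n/n)$, and the weights also converge to the risk budgeting portfolio when returns are i.i.d. Varying the leverage is necessary: in an explicit market, every fully invested strategy misses the budget by a fixed margin infinitely often, even if it knows the law of the returns. Finally, we determine all law-invariant risk measures, under a mild continuity condition, for which a consistent fully invested strategy can meet the budget uniformly over paths. They are exactly the asymmetric $L^p$ norms, and for these we find the optimal rate.

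\paragraph{Keywords:} Risk budgeting, realized risk contributions, Expected Shortfall, Mirror Descent, individual sequences.

\paragraph{MSC:} 91G10, 91G70, 62L20, 68W27.
\end{abstract}

\section{Introduction}

Since Markowitz \cite{Mar}, portfolios have mostly been built by optimizing a criterion under a model of future returns. Risk budgeting relies less on that model, as it needs no forecast of performance: the investor only prescribes the share of total risk that each asset should contribute \cite{MRT,Ron}. The shares are nevertheless computed under the model. The risk report written years later uses the losses that occurred, and it may show very different shares.

The computation of risk budgeting portfolios for a given law is well understood. Cetingoz, Fermanian and Gu\'eant \cite{CFG} prove existence and uniqueness for general risk measures and give a stochastic formulation. Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF} solve it by a tamed stochastic Mirror Descent (SMD) algorithm, and Fassino and Uberti \cite{FU} propose a deterministic iteration driven by the gap between contributions and budgets. Dynamic budgets under a given probability are studied in \cite{PJST}, and statistical backtests of risk contributions in \cite{BCPS,KCL}. The universal risk budgeting of \cite{Gar} is pathwise, but it averages over budgets in order to compete in wealth.

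The SMD algorithm of \cite{ACF} updates a vector of unnormalized weights after each observation. It can therefore be read as a leveraged trading rule fed by the market. This suggests the question studied here: \emph{can such a rule guarantee that the Euler decomposition of its own realized risk matches the budget, whatever the market does?} To our knowledge the question has not been considered before.

Pathwise guarantees of a related kind exist in online learning. Adaptive conformal inference \cite{GC} and gradient equilibrium \cite{AJT} control time averages by telescoping a gradient recursion, and decreasing steps add convergence for i.i.d.\ data \cite{ABB}. We borrow both ideas. Chen, Shen, Deng and Lei \cite{CSDL} keep the total realized Expected Shortfall (ES) below a target up to $O(n^{-1/2})$, but do not address its decomposition. On the negative side, regret minimization is impossible for the Sharpe ratio and for mean-variance criteria \cite{EKW}.

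The difficulty is that realized ES contributions are not averages of quantities known day by day. They are averages over the worst days of the whole record, and this set changes retroactively. We deal with it through homogeneity. Instead of learning the Value-at-Risk (VaR), as \cite{ACF} and \cite{CSDL} do, we freeze it at $1$ and let the leverage adapt. Our results are as follows.
\begin{itemize}
\item The resulting recursion meets the realized ES budget on every non-degenerate path, at a rate close to $1/n$ with no explicit dependence on the number of assets (Theorem~\ref{thm:path}). It converges to the risk budgeting portfolio in i.i.d.\ markets (Theorem~\ref{thm:iid}). It needs no taming, no projection and no prior bound on the solution.
\item No fully invested strategy meets the realized ES budget, even with full knowledge of the law of the market (Theorem~\ref{thm:es}).
\item A consistent fully invested strategy with a uniform guarantee exists if and only if the risk measure is an asymmetric $L^p$ norm (Theorem~\ref{thm:class}). For these measures our recursion attains every achievable rate (Proposition~\ref{prop:rate}).
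\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:md} introduces the strategy and its guarantees, and Section~\ref{sec:limits} contains the converse results. The longer proofs are in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notations:} $\Delta_d$ is the simplex of $\R^d$, $d\geq2$, and $\Delta_d^{>0}$ is the set of its points with positive coordinates. We write $\one=(1,\dots,1)$, $e_i$ for the basis vectors, $t_\pm=\max(\pm t,0)$, and $\mathcal L(Z)$ for the law of $Z$. The budget $b\in\Delta_d^{>0}$ is fixed and $\Pi(y)=\prod_i y_i^{b_i}$. A factor $\rho^{p-1}$ equals $1$ when $p=1$.

\section{The Realized Risk Budgeting Problem}\label{sec:problem}

A \emph{risk measure} is here a real-valued map $\rho\not\equiv0$ on the bounded random variables of an atomless probability space. We assume that it is positively homogeneous, sub-additive and law invariant, and that it is continuous along uniformly bounded sequences converging in probability. We also write $\rho(P)$ for a law $P$. Such a map is Lipschitz for the supremum norm. By Skorokhod's representation, it is weakly continuous on the laws carried by a given bounded interval.

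We work with losses, the opposites of returns, and assume that they lie in $[-1,1]$. Let $X$ be a random vector of losses such that $r(y):=\rho(\langle y,X\rangle)$ is positive on $\Delta_d$. The risk budgeting portfolio $u^\star$ is the normalized minimizer of the strictly convex, coercive function $r(y)-\sum_i b_i\log y_i$, see \cite{CFG}. Minimizing first along rays shows that
\begin{equation}\label{eq:static}
u^\star \text{ is the unique minimizer of } r/\Pi \text{ on } \Delta_d^{>0}.
\end{equation}

A \emph{path} is any sequence $(x^k)_{k\geq1}$ in $[-1,1]^d$. A \emph{strategy} chooses the position $y^{k-1}\in\R_+^d\setminus\{0\}$ held on day $k$ as a measurable function of $x^1,\dots,x^{k-1}$. Its leverage is $\|y^{k-1}\|_1$, the balance being cash. It is \emph{fully invested} if the leverage is always $1$. The losses of day $k$, by asset and in total, are
$$
\ell^k=(y_i^{k-1}x_i^k)_{1\leq i\leq d},\qquad s_k=\langle\one,\ell^k\rangle.
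$$
After $n$ days, set
$$
R_n(t)=\rho\Big(\frac1n\sum_{k=1}^n\delta_{\langle t,\ell^k\rangle}\Big),\quad t\in\R^d,\qquad \rho_n=R_n(\one).
$$
The number $\rho_n$ is the \emph{realized risk}. An \emph{Euler allocation} is a subgradient $C\in\partial R_n(\one)$. Its coordinates are the realized risk contributions, and they sum to $\rho_n$. For ES at level $\alpha$, $C_i$ is the mean loss on asset $i$ over the $(1-\alpha)n$ worst days of the portfolio. The \emph{budget error} is
$$
\Err_n=\min_{C\in\partial R_n(\one)}\|C-\rho_n b\|_1 .
$$

A small budget error is not the only requirement. For $\rho=\|\cdot\|_{L^2}$, one can balance the contributions by holding each day only an asset that is behind its budget, which gives up all diversification. We therefore call a fully invested strategy \emph{consistent} if $y^n\to u^\star$ in probability whenever the losses are i.i.d.\ with finite support and $r>0$ on $\Delta_d$.

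\section{Mirror Descent Strategy}\label{sec:md}

\subsection{Freezing the threshold}

For $p\geq1$ and $a,a',c\geq0$ with $A:=\max(a,a')>0$, let
$$
\psi(t)=(at_++a't_-)^p,\qquad L(\xi,z)=c\,\xi+\psi(z-\xi).
$$
We write $\psi'$ for the right derivative of the convex function $\psi$. We consider two families of risk measures.
\begin{itemize}
\item \emph{Threshold risk measures} are given by $\rho(Z)^p=\min_\xi\E[L(\xi,Z)]$, in the two cases treated in \cite{ACF}. The first is ES at level $\alpha\in(0,1)$, with $p=c=1$, $a=1/(1-\alpha)$ and $a'=0$ \cite{RU}. The second is that of deviation measures such as variantiles, with $c=0$ and $a,a'>0$. We set $\xi_0=1$.
\item \emph{Power risk measures} are the asymmetric $L^p$ norms $\rho(Z)=\|aZ_++a'Z_-\|_{L^p}$, where one of $a,a'$ may vanish. They include realized (uncentred) volatility and downside volatility. We set $c=\xi_0=0$, so that $\rho(Z)^p=\E[L(\xi_0,Z)]$.
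\end{itemize}
In all cases $c=0$ or $p=1$, so $L$ is positively homogeneous of degree $p$.

The SMD algorithm of \cite{ACF} multiplies $y_i$ by $\exp\{-\gamma\kappa(y)(x_i\psi'(s-\xi)-b_i/y_i)\}$, where $\kappa$ is a taming factor, and updates $\xi$ by a gradient step. We make three changes. We linearize the exponential, as in the Prod algorithm \cite{CMS}; this cancels the singularity $1/y_i$ and makes $\kappa$ unnecessary. We freeze $\xi$ at $\xi_0$. Finally, we multiply $b_i$ by the current value of $pL$. Starting from $y^0=b$, this gives
\begin{equation}\label{eq:scheme}
y^k=y^{k-1}-\gamma_k\big(q_k\,\ell^k-\Lambda_k\, b\big),\qquad q_k=\psi'(s_k-\xi_0),\qquad \Lambda_k=pL(\xi_0,s_k)\geq0 .
\end{equation}
For power risk measures, this is a one-sample analogue of the iteration of \cite{FU}. For ES it reads
$$
y_i^k=y_i^{k-1}+\gamma_k b_i-\frac{\gamma_k}{1-\alpha}\,1_{\{s_k\geq1\}}\big(\ell_i^k-b_i(s_k-1)\big).
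$$

The steps are
$$
\gamma_k=\frac{\eta_k}{K(m_{k-1})},\qquad m_k=\max_{0\leq j\leq k}\|y^j\|_1,\qquad K(m)=c+2pA^p(1+m)^p.
$$
Throughout, $(\eta_n)$ is a deterministic non-increasing sequence in $(0,1]$ such that $n\eta_n$ is non-decreasing and tends to infinity. Constant sequences and $\eta_n=\log^{-2}(n+e^2)$ are examples.

\begin{lemma}\label{lem:basic}
On every path, the positions have positive coordinates, $\gamma_k|q_k|\leq\frac12$, $\|y^k-y^{k-1}\|_1\leq\eta_k$, and
\begin{equation}\label{eq:lev}
\|y^k\|_1=\|y^{k-1}\|_1-\gamma_k\,\xi_0\,(q_k-c).
\end{equation}
Moreover, for some convex combination $\tilde y^n$ of $y^0,\dots,y^{n-1}$,
\begin{equation}\label{eq:conserv}
\sum_{k=1}^n\big(q_k\ell^k-\Lambda_k b\big)=\frac{\tilde y^n-y^n}{\gamma_n}.
\end{equation}
\end{lemma}

\begin{proof}
With $m=m_{k-1}$ we have $\|\ell^k\|_1\leq m$, $|q_k|\leq pA^p(1+m)^{p-1}$ and $\Lambda_k\leq c+pA^p(1+m)^p$. This gives both bounds, and then $y_i^k\geq y_i^{k-1}/2>0$. Since $t\psi'(t)=p\psi(t)$ and $pc=c$,
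\begin{equation}\label{eq:euler}
q_ks_k-\Lambda_k=\xi_0(q_k-c),
\end{equation}
which gives \eqref{eq:lev}. With $1/\gamma_0:=0$, summation by parts yields \eqref{eq:conserv} for $\tilde y^n=\gamma_n\sum_{k=1}^n(\gamma_k^{-1}-\gamma_{k-1}^{-1})y^{k-1}$. This is a convex combination because $(\gamma_k)$ is non-increasing.
\end{proof}

\subsection{Deterministic guarantees}

For threshold risk measures, we call a path \emph{non-degenerate} if there are $\tau>0$ and integers $n_0<n_1<\cdots$ such that each block $I_j=\{n_j+1,\dots,n_{j+1}\}$ satisfies
\begin{equation}\tag{ND}\label{eq:nd}
\sum_{k\in I_j}\eta_k\leq1,\qquad \frac1{|I_j|}\sum_{k\in I_j}\psi'\big(\langle u,x^k\rangle-\tau\big)\geq c+\tau\quad\text{for all }u\in\Delta_d .
\end{equation}
For ES, this says that every long-only portfolio loses at least $\tau$ on a fraction at least $(1+\tau)(1-\alpha)$ of the days of each block. In other words, its VaR over the block is positive, with a margin. Nothing relates one block to another, and the path may be chosen in reaction to the strategy. Some condition is needed: if the first asset always gains and the others always lose, its share of the realized ES never lies in $(0,1)$.

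The main result of this section is proved in Appendix~\ref{app:path}.

\begin{theorem}\label{thm:path}
Consider the strategy \eqref{eq:scheme}.
\begin{enumerate}[(i)]
\item For a power risk measure, the strategy is fully invested. On every path and for all $n\geq1$,
$$
p\rho_n^{p-1}\Err_n\leq\frac{2K(1)}{n\eta_n}.
$$
\item For a threshold risk measure, on every path and for all $n\geq1$, every Euler allocation $C$ satisfies
$$
p\rho_n^{p-1}\|C-\rho_n b\|_1\leq\frac{m_n(3+2m_n)K(m_n)}{n\eta_n}.
$$
Under \eqref{eq:nd}, $\sup_n m_n$ is bounded by a constant depending only on $L$, $(\eta_n)$, $\tau$ and $(n_j)$.
\item For ES, under \eqref{eq:nd}, $\liminf_n\rho_n\geq1$, and all Euler allocations satisfy
$$
\Big\|\frac{C}{\rho_n}-b\Big\|_1=O\Big(\frac1{n\eta_n}\Big).
$$
\end{enumerate}
\end{theorem}

One may wonder whether the budget is met by taking needless risk. The next result, proved in Appendix~\ref{app:eff}, excludes this in the sense of the criterion \eqref{eq:static}. Let $r_n(u)$ be the realized ES of the constant position $u$ over the first $n$ days. Let $\bar y^n=\sum_{k\leq n}\Lambda_ky^{k-1}/\sum_{k\leq n}\Lambda_k$ be the weighted average of the positions held.

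\begin{proposition}\label{prop:eff}
For ES, if \eqref{eq:nd} holds and $\eta_n\to0$, then
$$
\frac{\rho_n}{\Pi(\bar y^n)}\leq(1+o(1))\inf_{u\in\Delta_d^{>0}}\frac{r_n(u)}{\Pi(u)} .
$$
\end{proposition}

Thus the realized ES is asymptotically at most that of the risk budgeting portfolio computed in hindsight, once the latter is scaled to the same geometric size $\Pi$ as $\bar y^n$.

\subsection{Stochastic framework}

When the market is i.i.d., the same recursion solves the classical problem. The proof is in Appendix~\ref{app:iid}.

\begin{theorem}\label{thm:iid}
Let the losses be i.i.d.\ copies of $X\in[-1,1]^d$, with $r>0$ on $\Delta_d$, and let $\eta_n\to0$.
\begin{enumerate}[(i)]
\item For a power risk measure, $y^n\to u^\star$ in probability.
\item For a threshold risk measure, assume that $\eta_n\log n\to0$. Assume also that, for each $u\in\Delta_d$, the map $\xi\mapsto\E[L(\xi,\langle u,X\rangle)]$ has a unique minimizer $\xi^\star(u)$ and that $\xi^\star(u)>0$. Then \eqref{eq:nd} holds a.s.\ and $y^n\to u^\star/\xi^\star(u^\star)$ in probability.
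\end{enumerate}
In both cases the convergence is almost sure if $\sum_n\eta_n^2<\infty$.
\end{theorem}

\begin{remark}
For ES, $\xi^\star(u)$ is the VaR of $u$, so its positivity is a mild condition. The choice $\eta_n=\log^{-2}(n+e^2)$ then gives convergence of the weights together with an a.s.\ budget error $O(\log^2n/n)$. For deviation measures, the condition suits those that emphasize losses. It fails for the centred standard deviation in a centred market.
\end{remark}

\begin{remark}
Knowing and holding $u^\star$ does not give such rates. For $\rho=\|\cdot\|_{L^2}$, the vector $n\rho_n(C-\rho_nb)=\sum_{k\leq n}s_k(\ell^k-s_kb)$ is then a centred random walk. Unless its increments vanish, the budget error is of order $n^{-1/2}$.
\end{remark}

\section{The Limits of Fully Invested Strategies}\label{sec:limits}

\subsection{Expected Shortfall requires variable leverage}

The following obstruction applies to every fully invested strategy, consistent or not. It covers the normalized SMD iterates, rolling-window estimators, and the true risk budgeting portfolio of each day's law. It is proved in Appendix~\ref{app:es}.

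\begin{theorem}\label{thm:es}
Let $\rho$ be ES at level $\alpha\in(\frac12,1)$ and let $1<\theta<(2(1-\alpha))^{-1/2}$. There is a sequence of independent symmetric random vectors in $[-1,1]^d$ with the following properties.
\begin{enumerate}[(i)]
\item For every fully invested strategy, a.s., there are infinitely many $n$ at which no Euler allocation satisfies
\begin{equation}\label{eq:odds}
\frac1\theta\cdot\frac{\rho_n-C_1}{1-b_1}\leq\frac{C_1}{b_1}\leq\theta\cdot\frac{\rho_n-C_1}{1-b_1}.
\end{equation}
\item If $\eta_n\log n\to0$, then \eqref{eq:nd} holds a.s., so that the strategy \eqref{eq:scheme} achieves $C/\rho_n\to b$ with bounded leverage.
\end{enumerate}
\end{theorem}

For two assets with equal budgets and $\alpha=95\%$, one can take $\theta=3$. Whatever a fully invested manager does, one asset then carries more than three quarters of the realized ES infinitely often. The reason is that a long calm period pushes ordinary days of the past into the tail, while the current losses are too small to offset them.

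\subsection{Characterization of the power risk measures}

Apart from the power family, every risk measure meets an obstruction.

\begin{theorem}\label{thm:class}
Fix any $d\geq2$ and $b\in\Delta_d^{>0}$. For a risk measure $\rho$, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a consistent fully invested strategy such that, for each $\delta>0$, $\Err_n\,1_{\{\rho_n\geq\delta\}}\to0$ uniformly over all paths.
\item $\rho(Z)=\|aZ_++a'Z_-\|_{L^p}$ for some $p\in[1,\infty)$ and some $a,a'\geq0$ not both zero.
\end{enumerate}
\end{theorem}

In particular, (i) fails for every coherent risk measure in our class, since a non-negative functional cannot be cash additive. The proof, in Appendix~\ref{app:class}, uses only markets with a single change of regime. It shows that (i) forces the independence axiom of expected utility. From there we follow the classical route to power means \cite{HM,HLP}.

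\subsection{The optimal rate}

For power risk measures, a constant step gives the rate $1/n$. Consistency costs a diverging factor, which can be made to diverge arbitrarily slowly. The proof is in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
Let $\rho$ be a power risk measure and $(v_n)$ a positive sequence. There is a consistent fully invested strategy with $\rho_n^{p-1}\Err_n=O(v_n/n)$, uniformly over all paths, if and only if $v_n\to\infty$. In that case \eqref{eq:scheme} is such a strategy for a suitable $(\eta_n)$.
\end{proposition}

\section*{Conclusion}

A risk budget can be enforced on the realized record of a portfolio without a model of the market. For the power risk measures, and only for them, a consistent fully invested strategy does so uniformly over paths. For ES, the investor must vary the leverage, and a linearized Mirror Descent with a frozen VaR then suffices.

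Our analysis assumes bounded returns and ignores transaction and financing costs. We have not optimized the constants or tested the scheme numerically. It remains open which risk measures can be budgeted once bounded leverage is allowed. A first case is the average of two ES at different levels, since a single leverage cannot in general hold two quantiles fixed.

\appendix

\section{Appendix}\label{sec:app}

\subsection{The pathwise guarantee: proof of Theorem \ref{thm:path}}\label{app:path}

\noindent\emph{Step 1: Power risk measures.}
Here $\xi_0=0$, so $y^k\in\Delta_d$ by \eqref{eq:lev} and $\Lambda_k=q_ks_k$ by \eqref{eq:euler}. Thus \eqref{eq:conserv} gives $\|\sum_{k\leq n}q_k(\ell^k-s_kb)\|_1\leq2/\gamma_n$. If $p>1$ and $\rho_n=0$ there is nothing to prove. Otherwise, the relation $p\rho_n^{p-1}C=\frac1n\sum_kq_k\ell^k$ defines an Euler allocation, and summing its coordinates gives $p\rho_n^p=\frac1n\sum_kq_ks_k$. This proves (i).

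\medskip
\noindent\emph{Step 2: Threshold risk measures.}
Summing the coordinates of \eqref{eq:conserv} and using \eqref{eq:euler} gives the first bound below. Subtracting $b$ times that sum from \eqref{eq:conserv} gives the second:
\begin{equation}\label{eq:two}
\Big|\sum_{k\leq n}(q_k-c)\Big|\leq\frac{m_n}{\gamma_n},\qquad\Big\|\sum_{k\leq n}q_k(\ell^k-s_kb)\Big\|_1\leq\frac{3m_n}{\gamma_n}.
\end{equation}

Let $C$ be an Euler allocation, so that $p\rho_n^{p-1}C\in\partial(R_n^p)(\one)$. Let $\xi_n$ minimize $\xi\mapsto\sum_kL(\xi,s_k)$. The convex function $(\xi,t)\mapsto\frac1n\sum_kL(\xi,\langle t,\ell^k\rangle)$ dominates $R_n(t)^p$, with equality at $(\xi_n,\one)$. Hence $(0,p\rho_n^{p-1}C)$ is one of its subgradients at that point. By the sum rule there are $q_k^*\in\partial\psi(s_k-\xi_n)$ such that
\begin{equation}\label{eq:qstar}
\frac1n\sum_{k\leq n}q_k^*=c,\qquad p\rho_n^{p-1}C=\frac1n\sum_{k\leq n}q_k^*\ell^k .
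\end{equation}
Since $\psi'$ is the right derivative, $q_k^*\leq q_k$ for all $k$ if $\xi_n\geq1$, and $q_k^*\geq q_k$ for all $k$ if $\xi_n<1$. The differences have a common sign, so
\begin{equation}\label{eq:sign}
\sum_{k\leq n}|q_k^*-q_k|=\Big|\sum_{k\leq n}(q_k-c)\Big|\leq\frac{m_n}{\gamma_n}.
\end{equation}
As $\|\ell^k-s_kb\|_1\leq2m_n$, we obtain from \eqref{eq:two}--\eqref{eq:sign}
$$
np\rho_n^{p-1}\|C-\rho_nb\|_1=\Big\|\sum_{k\leq n}q_k^*(\ell^k-s_kb)\Big\|_1\leq\frac{3m_n+2m_n^2}{\gamma_n}.
$$
This implies the inequality in (ii).

\medskip
\noindent\emph{Step 3: Boundedness of the leverage.}
Assume \eqref{eq:nd}. Write $y^{n_j}=\lambda u$ with $u\in\Delta_d$, and suppose that $\lambda\geq2/\tau$. For $k\in I_j$ we have $\|y^{k-1}-y^{n_j}\|_1\leq1$, so that
$$
s_k-1\geq\lambda\langle u,x^k\rangle-2\geq\lambda(\langle u,x^k\rangle-\tau).
$$
The function $\psi'$ is non-decreasing and homogeneous of degree $p-1$, and $c\lambda^{p-1}=c$. Therefore
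$$
q_k-c\geq\lambda^{p-1}h_k,\qquad h_k:=\psi'(\langle u,x^k\rangle-\tau)-c .
$$
The $h_k$ have mean at least $\tau$ over $I_j$, and $|h_k|\leq H:=c+pA^p(1+\tau)^{p-1}$.

Since $n\eta_n$ is non-decreasing and $\lambda\leq m_{n_j}\leq m_{k-1}\leq m_{n_j}+1$,
$$
1\geq\frac{\gamma_k}{\gamma_{n_j+1}}\geq\frac{n_j}{n_{j+1}}\Big(\frac{1+\lambda}{2+\lambda}\Big)^p,\qquad k\in I_j .
$$
Moreover $|I_j|/n_{j+1}\leq1/(n_{j+1}\eta_{n_{j+1}})\to0$. So there are $j_0$ and $\lambda_0\geq2/\tau$ such that the right-hand side is at least $1-\tau/H$ whenever $j\geq j_0$ and $\lambda\geq\lambda_0$. In that case $\sum_{k\in I_j}\gamma_kh_k\geq0$, and \eqref{eq:lev} gives $\|y^{n_{j+1}}\|_1\leq\|y^{n_j}\|_1$.

Within any block the leverage moves by at most $1$, and $m_{n_{j_0}}\leq1+n_{j_0}$. By induction on $j$, $\sup_nm_n\leq\max(n_{j_0},\lambda_0)+2$. This completes the proof of (ii).

\medskip
\noindent\emph{Step 4: Expected Shortfall.}
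For ES we have $q_ks_k\geq q_k$. By \eqref{eq:two}--\eqref{eq:sign},
$$
\rho_n=\frac1n\sum_{k\leq n}q_k^*s_k\geq\frac1n\sum_{k\leq n}q_k-\frac{m_n^2}{n\gamma_n}\geq1-\frac{m_n+m_n^2}{n\gamma_n}.
$$
Together with (ii), this proves (iii). \qed

\subsection{Proof of Proposition \ref{prop:eff}}\label{app:eff}

For ES, $\Lambda_k\geq1$, $0\leq q_k\leq a$ and $\gamma_ka\leq\frac12$. Hence $y_i^k\geq(1-\gamma_ka)y_i^{k-1}+\gamma_kb_i$, and $y_i^k\geq b_i/a$ by induction. As the leverage is bounded, the sequences $\log y_i^k$ and $t_i^k:=b_i\Lambda_k/y_i^{k-1}-q_kx_i^k$ are bounded.

We have $y_i^k/y_i^{k-1}=1+\gamma_kt_i^k$, and $\log(1+v)\geq v-v^2$ for $v\geq-\frac12$. Summation by parts then gives
$$
\sum_{k\leq n}t_i^k\leq\sum_{k\leq n}\frac{\log y_i^k-\log y_i^{k-1}}{\gamma_k}+O\Big(\sum_{k\leq n}\gamma_k\Big)=O\Big(\frac1{\gamma_n}+\sum_{k\leq n}\gamma_k\Big)=o(n).
$$
Let $\bar\Lambda=\frac1n\sum_kL(1,s_k)$, so that $\bar\Lambda\geq\max(1,\rho_n)$. By \eqref{eq:sign} and Jensen's inequality for $v\mapsto1/v$,
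$$
\frac1n\sum_{k\leq n}q_k^*x_i^k\geq\frac{b_i\bar\Lambda}{\bar y_i^n}-o(1)\geq(1-o(1))\frac{b_i\bar\Lambda}{\bar y_i^n}.
$$
The weights $q_k^*$ lie in $[0,a]$ and have mean $1$, so $r_n(u)\geq\frac1n\sum_kq_k^*\langle u,x^k\rangle$. By the inequality of arithmetic and geometric means, uniformly in $u\in\Delta_d^{>0}$,
$$
r_n(u)\geq(1-o(1))\,\bar\Lambda\sum_i\frac{b_iu_i}{\bar y_i^n}\geq(1-o(1))\,\rho_n\frac{\Pi(u)}{\Pi(\bar y^n)}.
$$
This is the claim. \qed

\subsection{Convergence in i.i.d.\ markets: proof of Theorem \ref{thm:iid}}\label{app:iid}

\noindent\emph{Step 1: Non-degeneracy in case (ii).}
Let $\psi'_-$ be the left derivative of $\psi$, and set $\chi(u,t)=\E[\psi'_-(\langle u,X\rangle-t)]-c$. Then $-\chi(u,t)$ is the right derivative at $t$ of $\xi\mapsto\E[L(\xi,\langle u,X\rangle)]$. Since $\xi^\star(u)>0$, we have $\chi(u,0)>0$. By Fatou's lemma $\chi$ is lower semicontinuous, so by compactness there is $\tau>0$ with $\chi(u,2\tau)>2\tau$ on $\Delta_d$.

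Take a finite $\tau$-net of $\Delta_d$ for $\|\cdot\|_1$, and let $n_0=2$ and $n_{j+1}=n_j+\lceil B\log n_j\rceil$. For $B$ large, Hoeffding's inequality and the Borel--Cantelli lemma show that a.s., for all large $j$ and all $v$ in the net, the mean of $\psi'_-(\langle v,x^k\rangle-2\tau)$ over $I_j$ is at least $c+\tau$. If $\|u-v\|_1\leq\tau$, then $\psi'(\langle u,x^k\rangle-\tau)\geq\psi'_-(\langle v,x^k\rangle-2\tau)$. Finally $\sum_{k\in I_j}\eta_k\to0$. After discarding finitely many blocks, \eqref{eq:nd} holds. In both cases of the theorem we thus have $\sup_nm_n<\infty$ a.s.

\medskip
\noindent\emph{Step 2: A mean-reverting inequality.}
Let $w$ be the claimed limit and fix $M\geq\max(1,\|w\|_1)$. Let $\mathcal Y=\Delta_d$ in case (i), and $\mathcal Y=\{y\in\R_+^d:\|y\|_1\leq M\}$ in case (ii). The function $\varphi(y)=\E[L(\xi_0,\langle y,X\rangle)]^{1/p}$ is convex and satisfies $\varphi\geq r$. It is positive on $\mathcal Y$, because $L(1,0)>0$ in case (ii). By homogeneity of $L$, the point $w$ is the only positive multiple of $u^\star$ in $\mathcal Y$ at which $\varphi=r$.

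Choose $\eps_0>0$ such that $(\min_{\mathcal Y}\varphi)\,b_iw_i/\eps_0>\varphi(w)$ for all $i$. Define the continuous function
$$
g(y)=p\varphi(y)^{p-1}\Big(\varphi(y)\sum_i\frac{b_iw_i}{y_i\vee\eps_0}-\varphi(w)\Big),\qquad y\in\mathcal Y .
$$
We claim that $g>0$ on $\mathcal Y\setminus\{w\}$, and hence $g\geq0$ on $\mathcal Y$. This is clear if some $y_i\leq\eps_0$. Otherwise, by \eqref{eq:static},
$$
\varphi(y)\sum_i\frac{b_iw_i}{y_i}\geq r(y)\frac{\Pi(w)}{\Pi(y)}\geq r(w)=\varphi(w).
$$
Equality requires $y$ to be a multiple of $w$ with $\varphi(y)=r(y)$, that is, $y=w$.

\medskip
\noindent\emph{Step 3: Descent of the Bregman divergence.}
Let $D(y)=\sum_i(w_i\log(w_i/y_i)-w_i+y_i)$, $D_k=D(y^k)$ and $\mathcal F_k=\sigma(x^1,\dots,x^k)$. We work on the event $\{m_{k-1}\leq M\}$, and $K_1,K_2$ denote deterministic constants. We have
$$
\frac{y_i^k}{y_i^{k-1}}\geq1+\gamma_k\Big(\frac{b_i\Lambda_k}{y_i^{k-1}\vee\eps_0}-q_kx_i^k\Big)\geq\frac12 .
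$$
The inequality $\log(1+v)\geq v-v^2$ gives $D_k\leq D_{k-1}+\gamma_k\zeta_k+K_1\gamma_k^2$, where
$$
\zeta_k=q_k\langle w-y^{k-1},x^k\rangle+\Lambda_k\Big(1-\sum_i\frac{b_iw_i}{y_i^{k-1}\vee\eps_0}\Big),\qquad|\zeta_k|\leq K_1 .
$$
Write $y=y^{k-1}$. Then $\E[\Lambda_k|\mathcal F_{k-1}]=p\varphi(y)^p$, and $\E[q_kx^k|\mathcal F_{k-1}]$ is a subgradient of $\varphi^p$ at $y$. Its scalar product with $w-y$ is at most the directional derivative of $\varphi^p$, which is at most $p\varphi(y)^{p-1}(\varphi(w)-\varphi(y))$ by convexity of $\varphi$. Thus $\E[\zeta_k|\mathcal F_{k-1}]\leq-g(y^{k-1})$. The step $\gamma_k$ is $\mathcal F_{k-1}$-measurable and lies between $\eta_k/K(M)$ and $\eta_k/K(1)$, so
\begin{equation}\label{eq:exp}
\E[e^{D_k}|\mathcal F_{k-1}]\leq e^{D_{k-1}}\Big(1-\frac{\eta_k\,g(y^{k-1})}{K(M)}+K_2\eta_k^2\Big).
\end{equation}

\medskip
\noindent\emph{Step 4: Conclusion.}
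Let $V_k=(e^{D_k}-1)1_{\{m_k\leq M\}}$, a bounded variable for each $k$. Fix $\eps>0$. By Step 2 and compactness, there is $\delta>0$ such that $g\geq2\delta K(M)$ on $\{y\in\mathcal Y:e^{D(y)}-1\geq\eps\}$. We apply \eqref{eq:exp} separately on $\{V_{k-1}\geq\eps\}$ and on its complement. For all large $k$ this gives
$$
\E[V_k]\leq(1-\delta\eta_k)\E[V_{k-1}]+2\eps\delta\eta_k .
$$
Since $\sum_k\eta_k=\infty$, we get $\limsup_k\E[V_k]\leq2\eps$. Hence $\E[V_k]\to0$, and letting $M\to\infty$ gives $y^k\to w$ in probability.

Inequality \eqref{eq:exp} also gives $\E[V_k|\mathcal F_{k-1}]\leq(1+K_2\eta_k^2)V_{k-1}+K_2\eta_k^2$. If $\sum_k\eta_k^2<\infty$, then $V_k$ converges a.s.\ by the Robbins--Siegmund theorem, and its limit must be $0$. \qed

\subsection{The obstruction for ES: proof of Theorem \ref{thm:es}}\label{app:es}

\noindent\emph{Step 1: The market.}
Let $\beta=1-\alpha$ and $\omega=b_1/(1-b_1)$. Since $2\beta\theta^2<1$, we can choose $\eps\in(0,1)$ with
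\begin{equation}\label{eq:choice}
2\theta^2(\beta+\eps^2)<1-2\theta\omega\eps .
\end{equation}
Let $T_j=j!$ and $T_j'=\lfloor T_j/(2\beta)\rfloor$. Call the days in $\bigcup_j(T_j,T_j']$ \emph{calm}. Only $o(T_j)$ of the first $T_j$ days are calm.

Set $x^k=\sigma_kV^k$, where the $\sigma_k$ are uniform signs and all the $\sigma_k$ and $V^k$ are independent. On calm days, $V^k=\eps^3\one$. On other days, $V_i^k=\eps$ for $i\geq2$, while $V_1^k$ equals $1$ with probability $\beta$ and $\eps^2$ otherwise.

When $\sigma_k=1$, every $u\in\Delta_d$ loses at least $\eps^3$. Take $0<\tau\leq\eps^3$ with $(1+\tau)\beta<\frac12$. Hoeffding's inequality on the logarithmic blocks of Appendix~\ref{app:iid} then proves (ii).

Now fix a fully invested strategy. By \eqref{eq:qstar}, any Euler allocation at a time $N$ has the form $\beta NC=\sum_{k\leq N}\pi_k\ell^k$. The weights $\pi_k\in[0,1]$ sum to $\beta N$, and they equal $1$ where $s_k>\xi_N$ and $0$ where $s_k<\xi_N$. Put $n=T_j$, $n'=T_j'$ and $\bar u=\frac1n\sum_{k\leq n}y_1^{k-1}$. The estimates below hold a.s.\ as $j\to\infty$, by the strong law for bounded martingale differences.

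\medskip
\noindent\emph{Step 2: Before the calm period.}
Take $N=n$. There are $n/2+o(n)>\beta n$ days with $s_k>0$, so only days with $\sigma_k=1$ receive weight. The days with $s_k>\eps$ are exactly those with $x_1^k=1$ and $y_1^{k-1}>0$. There are at most $\beta n/2+o(n)<\beta n$ of them, so they all have weight $1$. Therefore
$$
C_1\geq\frac1{\beta n}\sum_{k\leq n}y_1^{k-1}1_{\{x_1^k=1\}}=\frac{\bar u}2+o(1),\qquad\rho_n-C_1\leq\eps .
$$
If \eqref{eq:odds} holds at time $n$, it follows that $\bar u\leq2\theta\omega\eps+o(1)$.

\medskip
\noindent\emph{Step 3: After the calm period.}
Take $N=n'$, so that the total weight is $n/2+O(1)$. Let $J$ be the set of days $k\leq n$ that are not calm and have $\sigma_k=1$. Then $|J|=n/2+o(n)$. We have $s_k\geq\eps^2$ on $J$, and $s_k\leq\eps^3$ for all other $k\leq n'$. Hence $\sum_k|\pi_k-1_J(k)|=o(n)$, and
$$
C_1\leq\bar u(\beta+\eps^2)+o(1),\qquad\rho_{n'}-C_1=\eps(1-\bar u)+o(1).
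$$
If \eqref{eq:odds} holds at time $n'$, it follows that $\omega\eps(1-\bar u)\leq\theta\bar u(\beta+\eps^2)+o(1)$.

For large $j$, this inequality and the bound of Step 2 contradict \eqref{eq:choice}. So \eqref{eq:odds} fails for all Euler allocations at time $T_j$ or at time $T_j'$. \qed

\subsection{The characterization: proof of Theorem \ref{thm:class}}\label{app:class}

Theorems~\ref{thm:path}(i) and~\ref{thm:iid}(i) show that (ii) implies (i). Assume (i), and let $h=e_1-b_1\one$. Since $\langle h,b\rangle=0$ and $\|h\|_\infty\leq1$, the subgradient inequality gives
\begin{equation}\label{eq:sub}
R_n(\one+\theta h)\geq\rho_n-|\theta|\,\Err_n,\qquad\theta\in\R .
\end{equation}
In Steps 1--3, all random variables take finitely many values and all laws have finite support. Given a law $Q$, put $G(Z)=\rho(\frac12\mathcal L(Z)+\frac12Q)$.

\medskip
\noindent\emph{Step 1: If $\rho(Z+\theta W)\geq\rho(Z)>0$ for all $\theta\in\R$ and $G(Z)>0$, then $G(Z+\theta W)\geq G(Z)$ for all $\theta\in\R$.}

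After rescaling $W$, assume that $|W|\leq\frac12\min(b_1,1-b_1)$. For small $\eps>0$, the vector
$$
X_1=\eps Z+\frac W{b_1},\qquad X_i=\eps Z-\frac W{1-b_1}\quad(i\geq2)
$$
lies in $[-1,1]^d$. For $u\in\Delta_d$, the loss $\langle u,X\rangle$ is $\eps Z$ plus a multiple of $W$, and this multiple vanishes at $u=b$. So $r(u)\geq r(b)>0$. Since $b$ also maximizes $\Pi$ on $\Delta_d$, \eqref{eq:static} gives $u^\star=b$. Note also that $\sum_ih_ib_iX_i=W$.

Feed the strategy $n$ independent copies of $X$, followed by $n$ vectors $\eps Z'_k\one$, where the $Z_k'$ are independent with law $Q$. By consistency, $\frac1n\sum_{k\leq n}\|y^{k-1}-b\|_1\to0$ in probability. The empirical law of $\langle\one+\eps\theta h,\ell^k\rangle$ over the first $n$ days therefore tends to $\mathcal L(\eps(Z+\theta W))$. On the last $n$ days, full investment gives $s_k=\eps Z'_k$ and $\langle\one+\eps\theta h,\ell^k\rangle=\eps Z_k'+O(\eps^2)$, whatever the positions. Hence
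$$
\rho_{2n}=\eps G(Z)+o_{\mathbb P}(1),\qquad R_{2n}(\one+\eps\theta h)\leq\eps G(Z+\theta W)+O(\eps^2)+o_{\mathbb P}(1).
$$
As $G(Z)>0$, assumption (i) gives $\Err_{2n}\to0$ in probability. By \eqref{eq:sub}, $G(Z+\theta W)\geq G(Z)-O(\eps)$. It remains to let $\eps\to0$.

\medskip
In Steps 2 and 3 we assume that $\rho(Z_0)>0$ for some centred $Z_0$. The other case is treated in Step 4. Let $\mathcal P_+$ be the set of finitely supported laws with $\rho>0$.

\medskip
\noindent\emph{Step 2: The independence axiom.}
Let $P,P'\in\mathcal P_+$ with $\rho(P)=\rho(P')$. We claim that
\begin{equation}\label{eq:indep}
\rho\big(\tfrac12P+\tfrac12Q\big)_+=\rho\big(\tfrac12P'+\tfrac12Q\big)_+ .
\end{equation}
Let $\mathcal V$ be the span of a variable with law $P$, a variable with law $P'$, and three independent copies $Z_1,Z_2,Z_3$ of $Z_0$. The set $\mathcal N=\{Z\in\mathcal V:\rho(Z)\leq0\}$ is a closed convex cone.

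The cone $\mathcal N$ is not a hyperplane. If it were, $\rho$ would be constant on its cosets by sub-additivity. Two of the copies, say $Z_1$ and $Z_2$, would lie on the same side of $\mathcal N$. Having the same positive risk, they would lie in the same coset, so $\rho(Z_1-Z_2)\leq0$. For an i.i.d.\ sequence of copies, law invariance and sub-additivity would then give $\rho(Z_1-\frac1J\sum_{j=2}^{J+1}Z_j)\leq0$. Letting $J\to\infty$ yields $\rho(Z_0)\leq0$, a contradiction.

It follows that the open set $\mathcal V\setminus\mathcal N$ is connected. This is clear if $\mathcal N$ is a subspace of codimension at least $2$. If $\mathcal N$ is not a subspace, take $Y\in\mathcal N$ with $-Y\notin\mathcal N$; then $\mathcal V\setminus\mathcal N$ is star-shaped about $-Y$.

Join the variables with laws $P$ and $P'$ by a polygonal path in $\mathcal V\setminus\mathcal N$, and rescale each of its points to have risk $\rho(P)$. This gives a Lipschitz path $(Y_v)_{v\in[0,1]}$ on which $\rho$ is constant. The map $G$ is Lipschitz on $\mathcal V$, so for almost every $v$ both $Y_v$ and $G(Y_v)$ are differentiable in $v$. At such a point let $W=\frac{d}{dv}Y_v$. Then $\rho(Y_v+\theta W)=\rho(Y_v)+o(\theta)$, and by convexity $\theta=0$ minimizes $\rho(Y_v+\theta W)$. If $G(Y_v)>0$, Step 1 gives $G(Y_{v+\theta})\geq G(Y_v)+o(\theta)$ for both signs of $\theta$, so $\frac d{dv}G(Y_v)=0$. Hence the Lipschitz function $G(Y_v)_+$ is constant, which is \eqref{eq:indep}.

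\medskip
\noindent\emph{Step 3: Representation on $\mathcal P_+$.}
Let $P,Q\in\mathcal P_+$ and $\lambda=\rho(P)/\rho(Q)$. Let $Z'$ have law $Q$, let $P'=\mathcal L(\lambda Z')$, and let $B$ be an event of probability $\frac12$ independent of $Z'$. The variables $(\lambda1_B+1_{B^c})Z'$ and $(1_B+\lambda1_{B^c})Z'$ both have law $\frac12P'+\frac12Q$, and their sum is $(1+\lambda)Z'$. Sub-additivity and \eqref{eq:indep} give
$$
\rho\big(\tfrac12P+\tfrac12Q\big)\geq\tfrac12\rho(P)+\tfrac12\rho(Q).
$$
By iteration and continuity, $\mathcal P_+$ is convex and $\rho$ is concave on it. In particular, \eqref{eq:indep} holds on $\mathcal P_+$ without the positive parts.

We now use two classical results.
\begin{itemize}
\item Let $\succeq$ be a complete preorder on a convex set, whose upper and lower level sets meet every segment in closed sets. If $P\sim P'$ implies $\frac12P+\frac12Q\sim\frac12P'+\frac12Q$ for all $Q$, then $\succeq$ is represented by an affine function \cite{HM}.
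\item Let $\phi$ be continuous and strictly increasing on $(0,\infty)$. If the weighted means $\phi^{-1}(\sum_j\pi_j\phi(r_j))$ are positively homogeneous in $(r_j)$, then they are the power means of some order $p\in\R$, order $0$ being the geometric mean \cite[Theorem 84]{HLP}.
\end{itemize}
By the first, $\phi\circ\rho$ is affine on $\mathcal P_+$ for some strictly increasing $\phi$. The range of $\phi$ is then an interval, so $\phi$ is continuous. Since $\rho$ is homogeneous, the second result applies, and concavity forces $p\geq1$. Thus $\rho^p$ is affine on $\mathcal P_+$.

Consequently $\rho^p$ extends uniquely to a linear form on the span of $\mathcal P_+$. This span contains every $\delta_z$, because $(1-\eps)P+\eps\delta_z\in\mathcal P_+$ for $P\in\mathcal P_+$ and small $\eps$. Let $\Psi(z)$ be the value of the form at $\delta_z$. By uniqueness and the homogeneity of $\rho$, the function $\Psi$ is positively homogeneous of degree $p$. So $\Psi(z)=\mu z_+^p+\mu'z_-^p$ for some reals with $\max(\mu,\mu')>0$.

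Finally, let $\int\Psi\,dQ>0$ and consider a segment from a point of $\mathcal P_+$ to $Q$. Along it $\rho$ is continuous, and it is bounded away from zero wherever it is positive. Hence $Q\in\mathcal P_+$. We have shown that, for finitely valued $Z$,
\begin{equation}\label{eq:rep}
\rho(Z)=\E[\Psi(Z)]^{1/p}\quad\text{whenever }\E[\Psi(Z)]>0 .
\end{equation}

\medskip
\noindent\emph{Step 4: The signs of the coefficients.}
Suppose instead that $\rho\leq0$ on all finitely valued centred variables. Then $\rho(Z)=\rho(\E[Z])$ by sub-additivity. Since $\rho\not\equiv0$, one of $\rho(1),\rho(-1)$ is positive, and \eqref{eq:rep} holds with $p=1$ and $\mu=-\mu'\neq0$. So \eqref{eq:rep} is valid in all cases.

If $\mu,\mu'\geq0$, the formula extends to all bounded $Z$ by continuity, and (ii) holds. Otherwise, after possibly changing the sign of all losses, $\mu>0>\mu'$. We show that this is impossible.

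Let $p>1$ and let $B$ have probability $\frac12$. For small $v>0$, the function $v\mapsto\rho(1_B-v1_{B^c})=((\mu+\mu'v^p)/2)^{1/p}$ is strictly concave. This contradicts the convexity of $\rho$.

Let $p=1$, so that $\Psi$ is increasing with slopes at least $\nu=\min(\mu,|\mu'|)>0$. Put $\eps=\mu/(2|\mu'|)$ and $N=n+\lfloor\eps n\rfloor$. Take $x^k=\one$ for $k\leq n$ and $x^k=(-1,1,\dots,1)$ afterwards. Then $\frac1N\sum_{k\leq N}\Psi(s_k)\geq\mu/(2+2\eps)$. So $\rho_N$ is bounded away from zero, and \eqref{eq:rep} gives $R_N$ near $\one$. In the constant market $X=\one$ we have $u^\star=b$, so consistency gives $\sum_{k\leq n}\langle h,\ell^k\rangle=o(n)$. For $k>n$,
$$
\langle h,\ell^k\rangle=-(1-b_1)y_1^{k-1}-b_1(1-y_1^{k-1})\leq-\min(b_1,1-b_1).
$$
Applying \eqref{eq:sub} with a small $\theta>0$ yields $N\Err_N\geq\nu\min(b_1,1-b_1)\lfloor\eps n\rfloor-o(n)$. This contradicts (i). \qed

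\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

Suppose that $v_n\to\infty$. Choose an unbounded increasing concave function $f$ on $[0,\infty)$ with $f(0)=1$ and $f(n)=O(\min(v_n,\sqrt n))$; a piecewise linear function with sufficiently sparse knots will do. The sequence $\eta_n=1/f(n)$ satisfies our standing conditions and tends to $0$. Theorems~\ref{thm:path}(i) and~\ref{thm:iid}(i) give the claim.

Conversely, consider a consistent fully invested strategy. By symmetry we may assume $a>0$. Let $x^k=e_{i_k}$, where the indices $i_k$ are independent and uniform, so that $r>0$ on $\Delta_d$. On every such path, $R_n(t)^p=\frac{a^p}n\sum_k(t_{i_k}y_{i_k}^{k-1})^p$ near $\one$. Hence
$$
n\rho_n^{p-1}\Err_n\geq|S_n|,\qquad S_n:=a^p\sum_{k\leq n}\big(y_{i_k}^{k-1}\big)^p\big(1_{\{i_k=1\}}-b_1\big).
$$
Fix $J\geq1$. The event that $i_k=1$ on each of the last $J$ days has probability $d^{-J}$. By consistency, the event that $y_1^{k-1}\geq u_1^\star/2$ on each of these days has probability tending to $1$. For large $n$, some path lies in both events. Replacing its last $J$ indices by $2$ lowers $S_n$ by at least $J(1-b_1)(au_1^\star/2)^p$, so $|S_n|$ is at least half this amount on one of the two paths. Since $J$ is arbitrary, the supremum over paths of $n\rho_n^{p-1}\Err_n$ tends to infinity. This forces $v_n\to\infty$. \qed

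\end{document}
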